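# Gaussian determinantal processes: optimal estimation of an arbitrary scattering matrix

Claude

*Autonomous unpublished manuscript*

**Significance.** A Gaussian determinantal process records the directions along which data points repel each other. The model is most useful when a few directions dominate, yet the available error bound excludes this situation. We determine how accurately the model can be learned at every level of anisotropy, even when the repulsion reaches far beyond the observed region.

**Abstract.** Ghosh and Rigollet estimated the scattering matrix $\Sigma$ of a Gaussian determinantal process on $\mathbb R^d$ from one realization in a ball of volume $n$. Their rate is $n^{-1/2}(\log n)^{(d+1)/2}$, under the assumption that $\|\Sigma\|_{\rm op}$ is bounded. We remove both the assumption and the logarithms. A single estimator, with no tuning parameter, has relative error at most $C^dn^{-1/2}\max(1,\|\Sigma\|_{\rm op}/n^{2/d})^{(d+2)/4}$ for all $d\ge2$, all $n$ and all $\Sigma$. In each fixed dimension $d\ge3$ this rate is minimax. We also find the order of the local minimax risk at every individual $\Sigma$, and the same estimator attains it. The lower bounds rest on a comparison, uniform over convex windows, between the Hellinger distance of two such processes and a distance between their pair correlations.

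---

Determinantal point processes (DPPs) are tractable models of repulsion between observations [1]. Ghosh and Rigollet [2] used a Gaussian DPP to describe directionality in data, and proposed the leading eigenvectors of its scattering matrix $\Sigma$ as an alternative to principal components. Their main theorem gives an estimator whose expected Frobenius error is at most

$$\frac{d^2(c\sqrt{\log n})^{d+1}}{\sqrt n}\tag{1}$$

for large $n$, provided that $\|\Sigma\|_{\rm op}$ is bounded by a universal constant. (Their estimator should be multiplied by $2^{d/2+1}$, which only changes $c$.) They point out that this assumption appears to fail in their own data analysis. Their argument also needs a cut-off radius that exceeds the range of the repulsion and still fits inside the window.

For a fixed parameter and a growing window, asymptotics at rate $\sqrt n$ are known for minimum contrast estimators [3], estimating functions [4] and composite likelihoods [5]. Non-asymptotic bounds are available when many independent copies of a DPP are observed [6, 7]. These results do not describe a single realization whose scattering matrix may degenerate.

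In this paper, we solve the estimation problem with no condition on the spectrum of $\Sigma$. The estimator is the familiar second-order composite likelihood estimator [8, 9]. Our contribution is its uniform finite-sample analysis, together with lower bounds that match it at every $\Sigma$ when $d\ge 3$.

## Gaussian determinantal processes

Let $d\ge2$, and let $\mathcal S$ be the set of positive definite $d\times d$ matrices with $\det(2\pi\Sigma)=1$. For $\Sigma\in\mathcal S$, put $q(u)=u^\top\Sigma^{-1}u$. The Gaussian determinantal process (GDP) with scattering matrix $\Sigma$ has correlation functions

$$\rho(x_1,\dots,x_k)=\det[K(x_i,x_j)]_{i,j\le k},\qquad K(x,y)=e^{-q(x-y)/2}.$$

It exists [2, Theorem 1] and has unit density. Its pair correlation is $\rho(x,y)=g(x-y)$, where $g=1-e^{-q}$.

We observe the set $X$ of its points in a convex body $W$ of volume $n$. Write $\gamma(u)=|W\cap(W+u)|$, so that

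$$\int f\,d\gamma:=\int f(u)\gamma(u)\,du=\iint_{W^2}f(x-y)\,dx\,dy .$$

If $g'$ is the pair correlation of a second matrix $\Sigma'$, we set

$$m(\Sigma)=\int e^{-2q}\,d\gamma,\qquad D(\Sigma,\Sigma')^2=\int\frac{(g'-g)^2}{g'+g}\,d\gamma .$$

The first quantity is an effective number of interacting pairs. The second compares the two intensities of the differences $x-y$.

## Statistical estimation

Let $\hat\Sigma$ be a measurable maximizer of

$$\ell(\Sigma')=\sum_{x\ne y\in X}\log g'(x-y)-\int g'\,d\gamma\qquad\text{over }\ \Theta=\{\Sigma'\in\mathcal S:\ m(\Sigma')\ge1\}.$$

The sum runs over ordered pairs. The set $\Theta$ is compact (Lemma 1 in the Supporting Information, SI). If it is empty, take $\hat\Sigma=I_d/2\pi$.

For every dimension, convex window and $\Sigma$, we show (Theorem 4 in SI) that

$$m(\Sigma)\ge C_0\log^{20}(n+3)\quad\Longrightarrow\quad \mathbb E\,D(\Sigma,\hat\Sigma)^2\le Cd^{10},\tag{2}$$

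with universal constants. In fixed dimension $d\ge3$, no procedure can resolve distances $D$ smaller than a constant. Indeed, when $m(\Sigma)\ge1$, the Hellinger distance between the laws of the *entire* samples satisfies (Theorem 7 in SI)

$$\mathrm{Hel}^2(\Sigma,\Sigma')\asymp_d\min\{1,D(\Sigma,\Sigma')^2\}.\tag{3}$$

Here $\asymp_d$ hides constants that depend on $d$ only.

Now let $W$ be the ball of radius $R$, as in [2]. Since $\Sigma$ may be very large, we use the relative error

$$\Delta(\hat\Sigma,\Sigma)=\min\{1,\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_d\|_{\rm F}\}.$$

Our counterpart of (1) holds for all $d\ge2$, $R>0$ and $\Sigma\in\mathcal S$ (Theorem 10 in SI):

$$\boxed{\ \mathbb E\,\Delta(\hat\Sigma,\Sigma)\le\frac{C^d}{\sqrt n}\,\max\Big\{1,\frac{\|\Sigma\|_{\rm op}}{n^{2/d}}\Big\}^{(d+2)/4}.\ }\tag{4}$$

Under the assumption of [2], capping the eigenvalues of $\hat\Sigma$ turns (4) into a Frobenius error of $C^d/\sqrt n$, which improves on (1). Moreover, for $d\ge3$ and every $\bar\lambda\ge1$ (Corollary 12 in SI),

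$$\inf_{\tilde\Sigma}\ \sup_{\Sigma\in\mathcal S,\ \|\Sigma\|_{\rm op}\le\bar\lambda}\mathbb E\|\tilde\Sigma-\Sigma\|_{\rm F}\ \asymp_d\ \bar\lambda\,\min\Big\{1,\ \frac1{\sqrt n}\max\Big(1,\frac{\bar\lambda}{n^{2/d}}\Big)^{(d+2)/4}\Big\}.\tag{5}$$

There are thus three regimes. The parametric rate persists until the range $\sqrt{\bar\lambda}$ of the repulsion reaches the radius $R$. A slower rate then takes over. Uniform consistency in relative error is lost when the range reaches $Rn^{1/(d+2)}$.

We also identify the rate at each matrix. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and put

$$w_i=\min\{1,R/\sqrt{\lambda_i}\},\qquad \Gamma=\prod_i[-w_i,w_i],\qquad \kappa(\Sigma)=n\int_\Gamma\frac{u_1^2u_2^2}{|u|^2}\,du .$$

The risk of $\hat\Sigma$ is at most $C_d\min\{1,\kappa(\Sigma)^{-1/2}\}$. For $d\ge3$, no estimator does better, even if it is told $\Sigma$ up to a factor of two in the positive definite order (Theorem 11 in SI).

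## The spiked model

The spiked model of [2] is $2\pi\Sigma=(1+\lambda)^{-1/(d-1)}(I_d-uu^\top)+(1+\lambda)uu^\top$, with $|u|=1$. For $n\ge1$ we have $w_2,\dots,w_d\asymp_d1$, so

$$\kappa\asymp_d n\min\{1,n^{2/d}/(1+\lambda)\}^{3/2}.$$

The relative error is therefore $O(n^{-1/2})$ for all $\lambda\le n^{2/d}$. It tends to zero as long as $\lambda=o(n^{2/d+2/3})$. The analysis in [2] covers bounded $\lambda$ only.

## Conclusion

The scattering matrix of a GDP can be estimated without any bound on its spectrum, and for $d\ge3$ pairs of points suffice to do so at the optimal rate. Three limitations remain. Our lower bounds do not cover $d=2$. They match the upper bounds only up to factors depending on $d$. Finally, $\ell$ is not concave, and we make no claim about the cost of maximizing it.

---

# Supporting Information

The positive constants $C,c$ are universal, while $C_d,c_d$ depend on $d$ only. The symbols $q,g,m$ refer to $\Sigma$, and $q',g',m'$ to another matrix $\Sigma'\in\mathcal S$. We write $h=q'-q$, $D=D(\Sigma,\Sigma')$ and $V=W-W$. Since $\int e^{-aq}du=(2a)^{-d/2}$, we have $m\le2^{-d}n$.

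## 1. Geometry of the window

If $z\in W\cap(W+v)$, then $W\cap(W+(1-t)u+tv)$ contains $(1-t)(W\cap(W+u))+tz$. Hence

$$\gamma((1-t)u+tv)\ge(1-t)^d\gamma(u)\qquad(v\in V,\ 0\le t\le1).\tag{S1}$$

In particular, $\gamma\ge2^{-d}n$ on $V/2$. Also, $\gamma$ is nonincreasing along rays, as one sees chord by chord. A dilation then gives, for $F\ge0$ homogeneous of degree $k$ and $0<a\le b$,

$$\int Fe^{-aq}d\gamma\le(b/a)^{(d+k)/2}\int Fe^{-bq}d\gamma.\tag{S2}$$

Put $\varepsilon=1/(2d)$ and $\Lambda(f)=\int_W(\int_W|f(x-y)|dy)^2dx$. Let $F$ be a constant or a quadratic form, and let $1-\varepsilon\le a\le1$. By Cauchy–Schwarz and (S2),

$$\Lambda(Fe^{-aq})\le(2a)^{-d/2}\int F^2e^{-aq}d\gamma\le C\int F^2e^{-2q}d\gamma.\tag{S3}$$

For any quadratic form $h$, define

$$\|h\|_V=\sup\{|h(u)|:u\in V,\ q(u)\le1\},\qquad\Psi(h)=\int h^2e^{-2q}d\gamma+\int_{q\le1}\frac{h^2}{q+|h|}d\gamma .$$

Then $|h|\le\|h\|_V\max(1,q)$ on $V$, and $\Psi$ is even and convex. We call $\Sigma'$ *nearby* if $\|h\|_V\le\varepsilon$, and *distant* otherwise. In the nearby case, the mean value theorem gives

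$$\tfrac12|h|e^{-(1+\varepsilon)q}\le|g'-g|\le2|h|e^{-(1-\varepsilon)q}\quad\text{on }V.\tag{S4}$$

**Lemma 1.**

(i) If $\|h\|_V\ge\eta$ with $0<\eta\le1$, then $m+m'\le Cd^4\eta^{-2}D^2$.

(ii) If $\Sigma'$ is nearby, then $\Psi(h)\le CD^2$.

(iii) If $m'\ge1$, then $\sup_Vq'\le n^6$. In particular, $\Theta$ is compact.

*Proof.* (i) Let $v$ attain $\|h\|_V$. Put $t=1/d$ and $T_su=(1-t)u+stv$ for $s\in\{-1,0,1\}$. Since $h(T_1u)+h(T_{-1}u)-2h(T_0u)=2t^2h(v)$, we have $\max_s|h(T_su)|\ge\eta/(2d^2)$ for every $u$.

By convexity, $q(T_su)\le q(u)+t$. A change of variables and (S1) give, for $F\ge0$,

$$\int Fe^{-2q}d\gamma\ge(1-t)^{2d}e^{-2t}\int (F\circ T_s)\,e^{-2q}d\gamma .$$

Take $F=\min(1,h^2)$ and sum over $s$. As $|g'-g|\ge\frac12e^{-q}\min(1,|h|)$, we get $D^2\ge c\eta^2m/d^4$. Finally, $m'\le2m+2\int(g'-g)^2d\gamma\le2m+4D^2$.

(ii) The first term of $\Psi$ is bounded using (S2), (S4) and $g+g'\le2$. For the second, use (S4) and $g+g'\le2(q+|h|)$.

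(iii) Let $v\in V$ attain $M=\sup_Vq'$. The body $W$ has a chord $v$, so its projection along $v$ has volume at most $dn/|v|$. Integrating $e^{-2q'}$ first along lines parallel to $v$ gives $1\le m'\le dn^2\sqrt{\pi/(2M)}$. Since $n\ge2^d$, it follows that $M\le n^6$. Thus $\Theta$ is a closed set of matrices with bounded inverses and fixed determinant. ∎

## 2. Concentration of pair statistics

For finite sets, Fischer's and Hadamard's inequalities give $\rho\le1$ and

$$\rho(Z\cup Z')\le\rho(Z)\rho(Z'),\qquad\rho(Z\cup\{z_1,\dots,z_j\})\le\rho(Z)\prod_i\min_{x\in Z}g(z_i-x).\tag{S5}$$

The second bound follows by taking the Schur complement with respect to $Z$.

The operator $K_W$ with kernel $K$ on $L^2(W)$ is trace class. Its norm is less than one, because it is compact and the Fourier transform of $e^{-q/2}$ is less than one almost everywhere. Put $L=\sum_{k\ge1}K_W^k$ and $L_X=[L(x,y)]_{x,y\in X}$. By [10], $X$ has density $\det L_X/\det(I+L)$ with respect to $\sum_k dx_1\cdots dx_k/k!$.

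The next lemma follows from the Bochner method of [11, 12]. For DPPs on finite sets, see [13].

**Lemma 2.** For square-integrable $F$, we have $\operatorname{Var}F(X)\le\mathbb E\sum_{x\in X}(F(X)-F(X\setminus x))^2$.

*Proof.* It suffices to prove this conditionally on $|X|\le M$ and let $M\to\infty$. Let $c(x)$ and $c(x,y)$ be the conditional density at $X\cup x$ and at $X\cup\{x,y\}$, divided by its value at $X$. Let $L^X$ be the Schur complement of $L$ with respect to $X$.

We have $c(x)\le L(x,x)$. The kernel $c(x)c(y)-c(x,y)$ equals $L^X(x,y)^2$ if $|X|\le M-2$, and $c(x)c(y)$ otherwise. In both cases it is positive semidefinite.

Put $u_x=u_x(X)=F(X\cup x)-F(X)$ and

$$\mathcal AF=\sum_{x\in X}u_x(X\setminus x)-\int u_xc(x)dx .$$

We use the identity $\mathbb E\sum_{x\in X}G(x,X\setminus x)=\mathbb E\int G(x,X)c(x)dx$. It shows that $\mathcal A$ is bounded and self-adjoint, and that $\mathbb E[F\mathcal AF]$ is the right-hand side of the lemma. In particular, $\ker\mathcal A$ consists of the constants. With $u_{xy}=u_x(X\cup y)-u_x(X)$, the same identity gives

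$$\mathbb E(\mathcal AF)^2=\mathbb E[F\mathcal AF]+\mathbb E\iint u_{xy}^2\,c(x,y)+\mathbb E\iint u_xu_y\{c(x)c(y)-c(x,y)\}.$$

Hence $\mathcal A^2\succeq\mathcal A\succeq0$, and the spectrum of $\mathcal A$ avoids $(0,1)$. ∎

For a bounded even function $f$ on $V$, put $U(f)=\sum_{x\ne y\in X}f(x-y)$. Then $\mathbb EU(f)=\int fg\,d\gamma$. Define

$$\xi(f)=U(f)-\mathbb EU(f),\qquad\sigma(f)^2=\int f^2g\,d\gamma+\Lambda(fg),\qquad b(f)=\max\Big\{\sup_V|f|,\int_V|f|du\Big\}.$$

**Lemma 3.** We have $\|\xi(f)\|_2\le2\sigma(f)$, and $\|\xi(f)\|_p\le C(p\sigma(f)+p^{5/2}b(f))$ for all $p\ge2$.

*Proof.* We combine the standard arguments of [14] and [15]. Let $Y=\sum_{x\in X}(\sum_{y\in X\setminus x}|f(x-y)|)^2$. The squared changes of $U(f)$ under removal of one point sum to at most $4Y$. By (S5), $\mathbb EY\le\sigma^2$, so Lemma 2 gives the first claim.

Expand $Y^k$ as a sum over tuples of at most $3k$ distinct points. Multiply it by $Y$, which is a sum over pairs and triples. If the new points are disjoint from the old ones, (S5) bounds their contribution by a factor $\mathbb EY$. There are at most $Ck^3$ other patterns of coincidence. In each of them a new point is pinned, and integrating out the others gives a factor at most $b^2$. Thus $\mathbb EY^{k+1}\le(\sigma^2+Ck^3b^2)\mathbb EY^k$, and

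$$v_p:=2\|\sqrt Y\|_p\le2\sigma+Cp^{3/2}b .$$

For $p\ge4$, apply Lemma 2 to $|\xi|^{p/2}$. Hölder's inequality gives

$$\|\xi\|_p^p\le\|\xi\|_{p/2}^p+\tfrac{p^2}4(\|\xi\|_p+v_p)^{p-2}v_p^2 .$$

If $\|\xi\|_p>2pv_p$, the last term is at most $\frac12\|\xi\|_p^p$. So $\|\xi\|_p\le\max(2pv_p,2\|\xi\|_{p/2})$. Induction over powers of two yields $\|\xi\|_p\le2pv_p$ for such $p$, which suffices. ∎

## 3. Estimation error

**Theorem 4.** There is a universal constant $C_0\ge1$ such that $m\ge C_0\log^{20}(n+3)$ implies $\mathbb ED(\Sigma,\hat\Sigma)^2\le Cd^{10}$.

We assume this hypothesis throughout the section. Then $\Sigma\in\Theta$ and $n\ge2^d$. The space of quadratic forms has dimension $N=d(d+1)/2\le d^2$.

For a form $h\ge-q$, let $g_h=1-e^{-q-h}$. Following [16], we work with the bounded function

$$f_h=\log\frac{g+g_h}{2g}\ge-\log2,\qquad\text{which satisfies}\qquad|f_h-f_{\tilde h}|\le\frac{|g_h-g_{\tilde h}|}{g}.$$

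If $\ell(\Sigma')\ge\ell(\Sigma)$, concavity of the logarithm gives $U(f_h)\ge\frac12\int(g'-g)d\gamma$. Put $z=(g'-g)/2g\ge-\frac12$ and use $z-\log(1+z)\ge z^2/(4(1+z))$. We obtain

$$\xi(f_h)\ge\int\{z-\log(1+z)\}g\,d\gamma\ge D^2/8.\tag{S6}$$

### Control of distant alternatives

**Lemma 5.** The probability that $\hat\Sigma$ is distant is at most $3n^{-2}$.

*Proof.* Let $A_0=\{q\le n^{-4}\}$ and $\tilde f_h=f_h\mathbf 1_{V\setminus A_0}$. The measure $\gamma$ has mass $n^2$. By Markov's inequality, with probability at least $1-2n^{-2}$ we have $U(\mathbf 1_{A_0})=0$ and $U(1)\le n^4$. On this event, (S6) implies $\xi(\tilde f_h)\ge D^2/8-1$.

By Lemma 1(iii), the distant elements of $\Theta$ contain an $n^{-8}$-net for the norm $\sup_V|h|$ with at most $(3n^{14})^N$ points. Moving to the net changes $\tilde f_h$ by at most $2n^{-4}$, hence $\xi(\tilde f_h)$ by at most $4$. It changes $D^2$ by at most $3n^{-6}\le1$. If $\hat\Sigma$ is distant, Lemma 1(i) and $d\le\log_2n$ therefore give a point of the net with

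$$\xi(\tilde f_h)\ge D^2/8-6\ge c(m+m')\log^{-6}n-6.\tag{S7}$$

Treating $q\le1$ and $q>1$ separately, we find $|\tilde f_h|\le C(\log n)(e^{-q}+e^{-q'})$. By (S3), $\sigma(\tilde f_h)\le C\sqrt{m+m'}\log n$, and also $b(\tilde f_h)\le C\log n$.

Apply Lemma 3 with $p=20d^2\log n\le C\log^3n$, Markov's inequality and a union bound. With probability at least $1-n^{-2}$, every point of the net satisfies

$$|\xi(\tilde f_h)|\le C\big(\sqrt{m+m'}\log^4n+\log^9n\big).$$

This contradicts (S7) when $C_0$ is large. ∎

### Control of nearby alternatives

**Lemma 6.** There is a universal $t_0\ge1$ such that, for $t\ge t_0$ and $\delta=d^5t$,

$$\mathbb P\big(\hat\Sigma\text{ is nearby and }\delta\le D(\Sigma,\hat\Sigma)\le2\delta\big)\le Ct^{-14/5}.$$

*Proof.* By Lemma 1(ii), the relevant forms $h$ belong to the symmetric convex body

$$\mathcal C=\{h:\ \|h\|_V\le\varepsilon,\ \Psi(h)\le C_1\delta^2\}.$$

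Let $\mathcal C_+=\{h\in\mathcal C:h\ge-q\}$. By (S6), it suffices to bound the probability that $\sup_{\mathcal C_+}\xi(f_h)\ge\delta^2/8$.

Put $\bar h(u)=\sup_{h\in\mathcal C}|h(u)|$. An Auerbach basis $h_1,\dots,h_N\in\mathcal C$ satisfies $\bar h\le\sum_i|h_i|$. By convexity,

$$\int_{q\le1}\frac{\bar h^2}{q+\bar h}d\gamma\le N\sum_i\Psi(h_i)\le CN^2\delta^2.\tag{S8}$$

We split $V$ using $A=\{u\in V:\bar h>\delta q\}$. Since $\bar h\le\varepsilon\max(1,q)$ on $V$, we have $A\subset\{q\le1\}$.

*Outside $A$.* Let $h,\tilde h\in\mathcal C_+$ with $h-\tilde h=rk$, where $r\ge0$ and $k\in\mathcal C$. Then

$$|f_h-f_{\tilde h}|\mathbf 1_{V\setminus A}\le r\varphi,\qquad\varphi=2|k|e^{-(1-\varepsilon)q}g^{-1}\mathbf 1_{V\setminus A}.$$

Outside $A$ we have $|k|\le\delta q$, and $q/g\le1+q$ everywhere. So $\varphi\le C\delta e^{-q/2}$ and $b(\varphi)\le C\delta$.

Outside $A$ we also have $k^2/q\le2\delta k^2/(q+|k|)$. Together with (S2) and (S3), this gives $\sigma(\varphi)^2\le C\delta\Psi(k)\le C\delta^3$. Lemma 3 with $p=2N\ge6$ now yields

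$$\|\xi((f_h-f_{\tilde h})\mathbf 1_{V\setminus A})\|_p\le Cr(N\delta^{3/2}+N^{5/2}\delta)\le Cr\delta^2t^{-1/2}.$$

For the norm with unit ball $\mathcal C$, the set $\mathcal C_+$ has $2^{-j}$-nets with at most $(3\cdot2^j)^N$ points. The process is continuous in $h$, and $f_0=0$. Chaining along these nets gives

$$\Big\|\sup_{\mathcal C_+}|\xi(f_h\mathbf 1_{V\setminus A})|\Big\|_p\le C\delta^2t^{-1/2}\sum_{j\ge1}(3\cdot2^j)^{1/2}2^{-j}\le C\delta^2t^{-1/2}.$$

So this supremum reaches $\delta^2/16$ with probability at most $Ct^{-3}$.

*Inside $A$.* Here $g\ge q/2$, so $|f_h|\mathbf 1_A\le F:=\log(1+\bar h/q)\mathbf 1_A$. The function $F$ is bounded, by homogeneity. Therefore

$$\sup_{\mathcal C_+}|\xi(f_h\mathbf 1_A)|\le\xi(F)+2\mathbb EU(F).$$

On $A$ we have $F\le CF^2$, and $\log(1+z)\le Cz^{1/10}$ gives $F^2g\le C\delta^{-4/5}\bar h$. Moreover, $\int_A\bar h\,d\gamma\le CN^2\delta^2$ by (S8). Since $|A|\le e\int e^{-q}du\le2$, Cauchy–Schwarz gives $\Lambda(Fg)\le2\int F^2g\,d\gamma$. Altogether,

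$$\mathbb EU(F)+\sigma(F)^2\le CN^2\delta^{6/5}\le C\delta^2t^{-4/5}.$$

For $t\ge t_0$, we have $2\mathbb EU(F)\le\delta^2/32$. By Lemma 3 and Chebyshev's inequality, $\mathbb P(\xi(F)\ge\delta^2/32)\le Ct^{-14/5}$. ∎

*Proof of Theorem 4.* We always have $D^2\le n^2$, so distant values of $\hat\Sigma$ contribute at most $3$ to the expectation. For nearby values, apply Lemma 6 with $t=2^jt_0$ and sum over $j\ge0$. ∎

## 4. Comparison with the full likelihood

Write $\mathrm{Hel}^2=\int(\sqrt p-\sqrt{p'})^2$, where $p,p'$ are the densities of $X$ under $\Sigma,\Sigma'$.

**Theorem 7.** If $d\ge3$ and $m\ge1$, then $cd^{-6}\min(1,D^2)\le\mathrm{Hel}^2\le C_d\min(1,D^2)$.

### Control of the Fisher information

In this subsection we allow $\det(2\pi\Sigma)\le1$. The Fourier transform of $e^{-q/2}$ is still at most one, so the DPP exists, and the facts preceding Lemma 2 still hold. Let $\mathcal I(q,h)$ be the Fisher information of $X$ along a smooth path of forms through $q$ with velocity $h$.

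We use *standard coordinates*, in which $q(u)=|u|^2$ and $h(u)=u^\top Hu$. The original measure $dx$ is then $\alpha$ times Lebesgue measure, where $\alpha=\sqrt{\det\Sigma}\le(2\pi)^{-d/2}$. Let $w$ be the minimal width of $W$ in these coordinates. It is also the inradius of $V$.

**Lemma 8.** Let $d\ge3$. There is $w_*\in(0,1)$, depending only on $d$, such that the following hold.

(a) If $\operatorname{tr}H=0$, then $\mathcal I(q,h)\le C_dn\|H\|_{\rm F}^2$.

(b) If $w\le w_*$, then $\mathcal I(q,h)\le C_dJ(q,h)$, where $J(q,h)=\int h^2\max(1,1/q)e^{-q}d\gamma$.

*Proof.* **Step 1: the score.** Let $\nu$ be the standard Gaussian measure and $\psi_x(\omega)=e^{i\omega\cdot x}\in L^2(\nu)$. Then $K(x,y)=\langle\psi_x,\psi_y\rangle$. The derivative of $K$ along the path is

$$\dot K(x,y)=-\tfrac12h(x-y)K(x,y)=\langle\psi_x,Q\psi_y\rangle,$$

where $Q$ is multiplication by $\frac12(h(\omega)-\operatorname{tr}H)$. The operator $T=\int_W\psi_x\psi_x^*dx$ has the same nonzero spectrum as $K_W$. By Plancherel's theorem, $T\preceq\tau$, where $\tau$ is multiplication by $e^{-|\omega|^2/2}$.

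Put $S=(I-T)^{-1/2}$, $\phi_x=S\psi_x$ and $A=SQS$. Then

$$L(x,y)=\langle\phi_x,\phi_y\rangle,\qquad\dot L=(I+L)\dot K(I+L),\qquad\dot L(x,y)=\langle\phi_x,A\phi_y\rangle .$$

These expressions make sense because $S^2\psi_y=\psi_y+\int_W\psi_zL(z,y)dz$ is a bounded function of $\omega$. Let $P$ be the orthogonal projection onto the span of $\{\phi_x:x\in X\}$. Differentiating the density shows that the score is $\operatorname{tr}(PA)-\operatorname{tr}(TA)$.

For bounded self-adjoint $B$, the Fredholm expansion gives

$$\mathbb E\det(I+sPBP)=\frac{\det(I+(I+sB)TS^2)}{\det(I+TS^2)}=\det(I+sBT).$$

This is a form of the mean projection identity; see [17, 18]. The coefficients of $s$ and $s^2$ give

$$\mathbb EP=T,\qquad\operatorname{Var}\operatorname{tr}(PB)=\mathbb E\|PBP\|_{\rm HS}^2-\operatorname{tr}(TBTB)\le\mathbb E\|PBP\|_{\rm HS}^2 .$$

Let $M$ be multiplication by $(1+|\omega|^2)^4$. Then $\mu(x-y)=\langle\psi_x,M\psi_y\rangle$ is a polynomial times a Gaussian. Convolving Gaussians gives $0\le L(x,y)\le\sum_kk^{-d/2}<3$. Hence

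$$\mathbb E\operatorname{tr}(PSMS)=\sum_{k\ge1}\operatorname{tr}(MT^k)=n\mu(0)+\iint_{W^2}\mu(x-y)L(x,y)\,dx\,dy\le C_dn.\tag{S9}$$

We may therefore truncate $Q$ and pass to the limit, using Fatou's lemma and domination by (S9). The score is centered, and

$$\mathcal I(q,h)\le\mathbb E\|PAP\|_{\rm HS}^2.\tag{S10}$$

**Step 2: proof of (a).** As quadratic forms, $S^2\preceq(1-\tau)^{-1}$. If $\operatorname{tr}H=0$, then $Q^2/(1-\tau)\le C\|H\|_{\rm F}^2M$. Thus

$$\|PAP\|_{\rm HS}^2\le\|SQSP\|_{\rm HS}^2\le C\|H\|_{\rm F}^2\operatorname{tr}(PSMS),$$

and (S9) and (S10) conclude.

**Step 3: removing crowded points.** We turn to (b). The window lies in a slab of width $w$. For small $w_*$, this gives $\sup_x\int_We^{|x-y|}K(x,y)dy\le\frac12$. The Schur test and the series for $L$ yield

$$\|S\|^2\le2,\qquad\|L\|\le1,\qquad0\le L(x,y)\le4e^{-|x-y|}.$$

Set

$$\theta=\alpha w,\qquad r=\theta^{-1/(2d)},\qquad\eta=\theta^{d+2},\qquad k=4(d+2).$$

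Call $x\in X$ *crowded* if it has another point within distance $\eta$, or at least $k$ other points within distance $kr$. Since $\rho\le1$, the expected number of crowded points is at most

$$n\{C_d\eta^d+(C_d\theta r^{d-1})^k\}\le C_dn\eta^2 .$$

Let $Y$ be the set of uncrowded points, $P_Y$ the corresponding projection, and $P'=P-P_Y$. The rank of $P'$ is the number of crowded points, and

$$\|PAP\|_{\rm HS}^2\le\|P_YAP_Y\|_{\rm HS}^2+2\|AP'\|_{\rm HS}^2 .$$

We have $Q^2\le C_d\|H\|_{\rm F}^2(\eta^{-1}+\eta M)$. With (S9), this gives

$$\mathbb E\|AP'\|_{\rm HS}^2\le2\,\mathbb E\operatorname{tr}(P'SQ^2S)\le C_dn\eta\|H\|_{\rm F}^2 .$$

On the other hand, $\gamma\ge2^{-d}n$ on $\{|u|\le w/2\}$. Hence $J\ge c_dn\alpha w^{d+2}\|H\|_{\rm F}^2\ge c_dn\eta\|H\|_{\rm F}^2$. The crowded points therefore contribute at most $C_dJ$.

**Step 4: a lower bound on $L_Y$.** For $x\in X$, put $\Pi_x=\prod_{y\in X\setminus x}\max(1,|x-y|^{-2})$. If $x\in Y$, then $\Pi_x\le\eta^{-2k}$.

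Join two points of $Y$ when their distance is at most $r$. Each connected component $Z$ has at most $k$ points, since otherwise one of them would be crowded. For $x\in Z$, the function

$$z\mapsto e^{-|z-x|^2/2}\prod_{y\in Z\setminus x}\Big(1-\frac{(z-x)\cdot(y-x)}{|y-x|^2}\Big)$$

equals one at $x$ and vanishes on $Z\setminus x$. Its polynomial factor has degree less than $k$, and its coefficients in $z-x$ are at most $C_d\Pi_x^{1/2}$. Expanding in Hermite polynomials, we can write the function as $\langle\psi_z,f\rangle$ with $\|f\|^2\le C_d\Pi_x$.

The least squared norm of such an interpolant is $(K_Z^{-1})_{xx}$, so $(K_Z^{-1})_{xx}\le C_d\Pi_x$. A positive semidefinite matrix of size at most $k$ is dominated by $k$ times its diagonal. Therefore

$$L_Z\succeq K_Z\succeq c_d\operatorname{diag}(\Pi_x^{-1})_{x\in Z}.$$

A set of diameter one contains at most $k$ points of $Y$. So the entries of $L_Y$ between different components have row sums at most $C_de^{-r/2}$. For small $w_*$, this is less than $\frac12c_d\eta^{2k}$. Thus $L_Y\succeq\frac12c_d\operatorname{diag}(\Pi_x^{-1})_{x\in Y}$, and

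$$\|P_YAP_Y\|_{\rm HS}^2=\operatorname{tr}(L_Y^{-1}\dot L_YL_Y^{-1}\dot L_Y)\le C_d\sum_{x,y\in X}\Pi_x\Pi_y\dot L(x,y)^2.\tag{S11}$$

**Step 5: integration.** For $x,y\in X$, possibly equal, write

$$\Pi_x\Pi_y=\beta(x,y)\prod_{z\in X\setminus\{x,y\}}(1+\chi(z)),\qquad1+\chi(z)=\max(1,|z-x|^{-2})\max(1,|z-y|^{-2}).$$

Here $\beta(x,y)=\max(1,|x-y|^{-4})$ if $x\ne y$, and $\beta(x,x)=1$. Expand the product and apply the second inequality in (S5). Since $g(u)\le|u|^2$, the points $z$ contribute a factor at most

$$\exp\int\chi(z)\min(|z-x|^2,|z-y|^2)dz\le\exp\Big(2\int_{|u|\le1}|u|^{-2}du\Big)\le C_d ,$$

where we used $d\ge3$. The expectation of (S11) is therefore at most

$$C_d\int_W\dot L(x,x)^2dx+C_d\iint_{W^2}\dot L(x,y)^2\max(1,|x-y|^{-2})\,dx\,dy.\tag{S12}$$

Write $\dot L=\dot K+G$, with $G=L\dot K+(I+L)\dot KL$. The kernel $\dot K$ vanishes on the diagonal, and its double integral in (S12) equals $J/4$.

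Next, $\|G\|_{\rm HS}\le3\|\dot K\|_{\rm HS}$. Since $\sup_y\|L(\cdot,y)\|_2\le C_d$, Cauchy–Schwarz gives $|G(x,y)|\le a(x)+a(y)$, where

$$a(x)=C_d\big(\|\dot K(x,\cdot)\|_2+\|((I+L)\dot K)(x,\cdot)\|_2\big),\qquad\int_W a^2\le C_d\|\dot K\|_{\rm HS}^2 .$$

Use this pointwise bound when $|x-y|\le1$, including on the diagonal, and the Hilbert–Schmidt bound elsewhere. The contribution of $G$ to (S12) is at most $C_d\|\dot K\|_{\rm HS}^2\le C_dJ$. ∎

### Control of the Hellinger distance

We return to $\Sigma,\Sigma'\in\mathcal S$ and set $\varepsilon_*=\min(\varepsilon,w_*^2/8)$.

**Lemma 9.** If $d\ge3$ and $\|h\|_V\le\varepsilon_*$, then $\mathrm{Hel}^2\le C_d\Psi(h)$.

*Proof.* For any smooth path $q_s$ from $q$ to $q'$, Minkowski's inequality gives

$$\mathrm{Hel}\le\frac12\int_0^1\mathcal I(q_s,\dot q_s)^{1/2}ds .$$

Suppose first that $w\ge w_*/2$. Then $\|H\|_{\rm op}\le\frac12$, and (S1) gives $\Psi(h)\ge c_dn\|H\|_{\rm F}^2$. Take $q_s(u)=u^\top(I+H)^su$. In the standard coordinates of $q_s$, the velocity has matrix $\log(I+H)$. This matrix has trace zero and Frobenius norm at most $2\|H\|_{\rm F}$, so Lemma 8(a) concludes.

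Suppose now that $w<w_*/2$, and take $q_s=q+sh$. This path is admissible by concavity of $\log\det$. Some $u\in\partial V$ has $q(u)=w^2$, and then $q_s(u)\le w_*^2$. So Lemma 8(b) applies along the whole path.

On $V$ we have $e^{-q_s}\le2e^{-q/2}$, and $q_s\ge\frac12$ wherever $q>1$. In addition,

$$q_s\ge\min(s,1-s)(q+q')\ge\tfrac12\min(s,1-s)(q+|h|).$$

With (S2), this gives $J(q_s,h)\le C_d\Psi(h)/\min(s,1-s)$. The square root of this bound is integrable in $s$. ∎

*Proof of Theorem 7.* If $\|h\|_V\le\varepsilon_*$, the upper bound follows from Lemmas 9 and 1(ii), together with $\mathrm{Hel}^2\le2$. Otherwise, Lemma 1(i) gives $D^2\ge c_dm\ge c_d$, and the upper bound is trivial.

For the lower bound, let $f=(g'-g)/(g'+g)$. The two means of $U(f)$ differ by $D^2$. By Lemma 3, both variances are at most $4D^2+4\Lambda(g'-g)$. This is at most $Cd^6D^2$, by (S3), (S4) and Lemma 1. Center $U(f)$ at the midpoint of its two means and apply Cauchy–Schwarz. We get $D^4\le\mathrm{Hel}^2\,(Cd^6D^2+D^4)$. ∎

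## 5. Minimax rates

Let $W$ be the ball of radius $R$. We choose standard coordinates aligned with the eigenvectors of $\Sigma$, so that $V/2=\{\sum_i\lambda_iu_i^2\le R^2\}$. The matrix $I+H$ has determinant one, and its inverse is orthogonally similar to $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Hence

$$\Delta(\Sigma',\Sigma)\le2a,\qquad a:=\min(1,\|H\|_{\rm F}).$$

We will use the pointwise bound

$$\frac{(g'-g)^2}{g'+g}\ge\frac{e^{-4q}}{3q}\min(h^2,q^2).\tag{S13}$$

For $|h|\le q$, it follows from $|g'-g|\ge|h|e^{-2q}$ and $g+g'\le3q$. For $h>q$, it follows because the left-hand side increases with $h$.

**Theorem 10.** Let $v=\min\{1,n^{1/d}/\sqrt{\lambda_1}\}$. For all $d\ge2$, $R>0$ and $\Sigma\in\mathcal S$,

$$\mathbb E\,\Delta(\hat\Sigma,\Sigma)^2\le\frac{C^d}{nv^{d+2}}.$$

*Proof.* The unit ball has volume between $(c/\sqrt d)^d$ and $(C/\sqrt d)^d$. Hence $r=\min(\sqrt d,R/\sqrt{\lambda_1})\ge c\sqrt d\,v$. On $\{|u|\le r\}$ we have $\gamma\ge2^{-d}n$ and $q\le d$.

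For $\vartheta$ uniform on the unit sphere, $|h(\vartheta)|\le\|H\|_{\rm F}$ and $\mathbb Eh(\vartheta)^2\ge2\|H\|_{\rm F}^2/(d(d+2))$. So $\mathbb E\min(h(\vartheta)^2,1)\ge a^2/d^2$. Integrating over $\{|u|\le r\}$ and using (S13), we find

$$m\ge c^dnv^d,\qquad D^2\ge c^dnv^{d+2}a^2 .$$

Let $C_2$ be a large universal constant. If $nv^{d+2}\le C_2^d$, the claim holds because $\Delta\le1$. Otherwise,

$$m\ge c^dn^{2/(d+2)}(nv^{d+2})^{d/(d+2)}\ge c^dC_2^{d/2}n^{2/(d+2)}.$$

Since $\log^{20}(n+3)\le(Cd)^{20}n^{2/(d+2)}$ for $n\ge1$, Theorem 4 applies and gives the claim. ∎

**Theorem 11.** For all $d\ge2$, $R>0$ and $\Sigma\in\mathcal S$,

$$\mathbb E\,\Delta(\hat\Sigma,\Sigma)^2\le C_d\min\{1,\kappa(\Sigma)^{-1}\}.$$

Let $\mathcal N=\{\Sigma'\in\mathcal S:\Sigma/2\preceq\Sigma'\preceq2\Sigma\}$. If $d\ge3$, every estimator $\tilde\Sigma$ satisfies

$$\sup_{\Sigma'\in\mathcal N}\mathbb E_{\Sigma'}\Delta(\tilde\Sigma,\Sigma')\ge c_d\min\{1,\kappa(\Sigma)^{-1/2}\}.$$

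By homogeneity, $\kappa(\Sigma')\asymp_d\kappa(\Sigma)$ on $\mathcal N$, so the two bounds match.

*Proof.* Let $\Gamma_r=\Gamma\cap[-r,r]^d$. Its half-sides $s_i=\min(w_i,r)$ are nondecreasing in $i$. Writing $|u|_\infty^{-2}=2\int_{|u|_\infty}^\infty r^{-3}dr$, we get, for $F\ge0$,

$$\int_\Gamma\frac{F}{|u|^2}du\asymp_d\int_0^\infty r^{-3}\int_{\Gamma_r}F\,du\,dr.\tag{S14}$$

*Upper bound.* The box $\Gamma/\sqrt d$ lies in $(V/2)\cap\{q\le1\}$. By (S1), (S13) and homogeneity,

$$m\ge c_dn|\Gamma|,\qquad D^2\ge c_dn\int_\Gamma\frac{\min(h^2,|u|^4)}{|u|^2}du .$$

We claim that $|H_{ij}|\ge c_da$ for some $(i,j)\ne(1,1)$. Indeed, suppose that all these entries are at most a small $\eta$ in absolute value. Expanding the determinant gives $1=(1+H_{11})(1+O_d(\eta))+O_d(\eta^2)$. Then $H_{11}=O_d(\eta)$ as well, which proves the claim.

Rescale $\Gamma_r$ to the cube $[-1,1]^d$. The form $h$ then has a coefficient of size at least $c_das_1s_2$, and $|u|^2$ has one of size at least $s_1s_2$. By compactness, a quadratic form is at least $c_d$ times its largest coefficient, in absolute value, on three quarters of the cube. It follows that

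$$\int_{\Gamma_r}\min(h^2,|u|^4)\ge c_da^2s_1^2s_2^2|\Gamma_r|\ge c_da^2\int_{\Gamma_r}u_1^2u_2^2 .$$

By (S14), $D^2\ge c_d\kappa a^2$.

It remains to check the hypothesis of Theorem 4. We have $\kappa\le n|\Gamma|w_1^2\le C_dmw_1^2$ and $m\ge c_dnw_1^d$. Hence $m^{1+d/2}\ge c_dn\kappa^{d/2}$. Since also $n\ge c_d\kappa$, the hypothesis holds as soon as $\kappa\ge C_d$. For smaller $\kappa$, the claim is trivial.

*Lower bound.* Let $s=c_d'\min(1,\kappa^{-1/2})$ with $c_d'$ small, and take

$$h(u)=2su_1u_2+s^2u_1^2 .$$

Then $q+h$ is obtained from $q$ by a shear. It therefore corresponds to some $\Sigma'\in\mathcal N$, and $\|h\|_V\le3s\le\varepsilon_*$.

For $j\ge1$, the set $V\cap\{|u|\le j\}$ lies in $2j\Gamma$. Using $\gamma\le n$ and homogeneity,

$$\Psi(h)\le C\int\frac{h^2}{q}e^{-q}d\gamma\le Cn\sum_{j\ge1}e^{-(j-1)^2}(2j)^{d+2}\int_\Gamma\frac{h^2}{|u|^2}du\le C_ds^2\kappa .$$

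The last step uses (S14) and $\int_{\Gamma_r}u_1^4\le2\int_{\Gamma_r}u_1^2u_2^2$. By Lemma 9, $\mathrm{Hel}\le\frac12$ when $c_d'$ is small. The total variation distance is then at most $\frac12$.

The $(1,2)$ entry of $(I+H)^{-1}$ is $-s$. Since $\Sigma'\preceq2\Sigma$, every matrix $\tilde\Sigma$ satisfies $\Delta(\tilde\Sigma,\Sigma)+2\Delta(\tilde\Sigma,\Sigma')\ge s$. Integrating against the minimum of the two densities, as in Le Cam's two-point method [19], proves the lower bound. ∎

**Corollary 12.** The minimax rate (5) holds for all $d\ge3$, $R>0$ and $\bar\lambda\ge1$.

*Proof.* Replace each eigenvalue of $\hat\Sigma$ by its minimum with $\bar\lambda$. This is the Frobenius projection onto the convex set $\{B:0\preceq B\preceq\bar\lambda I_d\}$, which contains $\Sigma$. The resulting error is at most $\sqrt d\,\bar\lambda\,\Delta(\hat\Sigma,\Sigma)$, so Theorem 10 gives the upper bound.

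For the lower bound, take $\lambda_1=\dots=\lambda_{d-1}=\bar\lambda/2$, with $\lambda_d$ fixed by the determinant. Write $u'=(u_1,\dots,u_{d-1})$. Integrating in $u_d$ first gives

$$\kappa\le\pi n\int_{[-w_1,w_1]^{d-1}}\frac{u_1^2u_2^2}{|u'|}du'=C_dnw_1^{d+2},\qquad w_1^2\asymp_d\min\{1,n^{2/d}/\bar\lambda\}.$$

The two matrices in the proof of Theorem 11 have operator norm at most $\bar\lambda$. They differ by at least $s\sqrt{\lambda_1\lambda_2}=s\bar\lambda/2$ in Frobenius norm, and their laws are within total variation distance $\frac12$. The two-point method concludes the proof. ∎
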